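\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\R{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\dd{{\rm d}}
\def\1{\mathbf{1}}
\def\qed{\hfill$\square$\medskip}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\arsinh}{arsinh}
\let\scr\mathscr

\begin{document}
\title{On Minimax Parameter Free Tests for Poisson Processes with Individual Shift and Scale Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test the shape of the intensity of $n$ independent Poisson processes, each with its own unknown shift and scale and with about $m$ expected events, where $m$ is bounded. Under the alternative the trajectories have arbitrary, possibly different, continuous mean functions, separated from the hypothesis in the centered Cram\'er--von Mises distance. For fixed $m$ and every positive shape with rational logarithmic derivative, the minimax separation rate is $n^{-1/4}$, and it is attained by a test which is parameter free for every $n$. For the Gaussian shape the rate is $(nm^6)^{-1/4}$ whenever $nm^6$ grows at least like a power of $n$, while trajectories with at most five events give no polynomial rate. We also construct a positive analytic shape which admits no polynomial rate.
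\end{abstract}

\section{Introduction}

For an i.i.d. sample from a family with a shift or a scale parameter, the Cram\'er--von Mises statistic with an estimated parameter has a limit law which is free of this parameter \cite{Da55}. A harder problem, which goes back to Kolmogorov, is to test the type of a distribution from many small samples, each with its own shift and scale \cite{Pe56}. As in \cite{NS48}, the nuisance parameters cannot then be estimated consistently. Zinger \cite{Zi56} proved that the law of a studentized sample of size at least six characterizes the normal type. Further results on the reconstruction of the type are in \cite{ZL64}, \cite{Pr65}, \cite{ZK77}, \cite{Sm83} and \cite[Chapter 13]{KLR}. We know of no published result giving the order of the smallest departure from the type which can be detected.

For inhomogeneous Poisson processes, Dabye, Kutoyants and Tanguep \cite{DKT} obtained an asymptotically parameter free test when all trajectories share one shift and one scale. Distribution free tests are now available for rather general point processes with a finite-dimensional parameter \cite{BCL}, \cite{CKL}. However, repeated pulses or responses often arrive with different delays and durations, and each of them may produce only a few events. Estimation in models with individual time transformations was studied in \cite{BGKM} and \cite{PZ16}.

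This work treats the testing problem of \cite{DKT} with an individual shift and scale for every trajectory. Under the alternative each trajectory may have its own shape, on which we impose only the continuity of the mean function. The separation is the root mean square of the centered Cram\'er--von Mises distances to the null family. Let $\lambda_0$ be the null shape and let $m$, which we assume bounded, be the order of the expected number of events per trajectory. We prove the following.

\begin{itemize}
\item If $\lambda_0>0$, $\lambda_0'/\lambda_0$ is rational and $m$ is fixed, then the minimax rate is $n^{-1/4}$. If all trajectories are known to have a common shape, the rate improves by at most a factor $\ln n$ (Theorem \ref{T1}). Thus the accuracy $n^{-1/2}$ available for identically distributed trajectories is lost, but a polynomial rate survives.
\item If $\lambda_0$ is Gaussian and $nm^6$ grows at least like a power of $n$, then the rate is $(nm^6)^{-1/4}$ (Theorem \ref{T2}). For samples of fixed size and these alternatives, Zinger's number six is exactly the threshold for a polynomial rate (Corollary \ref{C1}).
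\item The assumption on $\lambda_0'/\lambda_0$ cannot be replaced by analyticity of $\lambda_0$ (Theorem \ref{T3}).
\end{itemize}

Several ingredients are borrowed. The first test is an invariant form of the kernel Stein discrepancy \cite{CSG}, \cite{LLJ}. The second uses the logarithmic energy distance \cite{AZ05}, and its analysis uses the finite differences of the Darmois--Skitovich theorem \cite{KLR}. The lower bounds rely on the Hunt--Stein argument, on mixtures of alternatives \cite{IS03} and on the duality behind moment matching \cite{LNS}. The last example adapts Kovalenko's idea of characteristic functions with gaps (see \cite[Chapter 13]{KLR}).

\section{Statement of the problem and auxiliary results}

The data are independent Poisson processes $X_1,\ldots,X_n$ on $\R$ with mean functions $m_jF_j(t)$, where $m_j>0$ and $F_j$ is a continuous distribution function. Let $\lambda_0$ be a known, strictly positive and continuously differentiable probability density with distribution function $\Lambda_0$. Put $\Lambda_0(\vartheta,t)=\Lambda_0((t-\alpha)/\beta)$ for $\vartheta=(\alpha,\beta)$, $\beta>0$. The hypothesis is
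$$
{\scr H}_0:\qquad F_j=\Lambda_0(\vartheta_j,\cdot),\quad j=1,\ldots,n,
$$
where all $\vartheta_j$ and $m_j$ are unknown and unrestricted. The model of \cite{DKT} is the case of equal $\vartheta_j$, with $m_j$ proportional to $\beta$. We fix $\varepsilon\in(0,1/2)$ and write ${\scr K}_\varepsilon$ for the class of tests, possibly randomized, whose probability of rejection is at most $\varepsilon$ on the whole of ${\scr H}_0$.

The distance to the null family is the Cram\'er--von Mises distance in Watson's centered form \cite{Wa61},
\begin{equation}\label{dist}
d(F)^2=\inf_{\vartheta}\,\inf_{a\in\R}\int_\R\big[F(t)-\Lambda_0(\vartheta,t)-a\big]^2\,\dd\Lambda_0(\vartheta,t).
\end{equation}
It is at most 1 and is invariant under shifts and rescalings of $F$. For any $F_0=\Lambda_0(\vartheta,\cdot)$, duality and Fubini's theorem give
\begin{equation}\label{dual}
d(F)\le\sup_g\Big|\int G\,\dd(F-F_0)\Big|,\qquad G(t)=\int_t^\infty g\,\dd F_0,
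\end{equation}
where $\int g\,\dd F_0=0$ and $\int g^2\,\dd F_0\le1$. These functions satisfy $G^2\le\min(F_0,1-F_0)$.

Fix $M\ge1$ and let $0<m\le M$. The alternative is
$$
{\scr H}_1(\rho):\qquad \frac1n\sum_{j=1}^nd(F_j)^2\ge\rho^2,\qquad m\le m_j\le Mm.
$$
The {\it minimax separation} $\rho_n$ is the infimum of those $\rho$ for which some test in ${\scr K}_\varepsilon$ has power at least $1-\varepsilon$ on the whole of ${\scr H}_1(\rho)$. We define $\bar\rho_n\le\rho_n$ in the same way for the alternatives with a {\it common shape}, that is, $F_j(t)=F((t-\alpha_j)/\beta_j)$ for a single $F$.

Below, $c$ and $C$ are positive constants which do not depend on $n$ or on the unknown distributions. The symbols $\Ex_F,\Pb_F$ refer to i.i.d. variables with law $F$, and $\Ex_0$ refers to $F=\Lambda_0$.

All our tests have the same form. A pair $(\psi,V)$ of functions of $k$ variables is called {\it admissible} if both functions are invariant under the maps $x_i\mapsto\alpha+\beta x_i$ with $\beta>0$, if $|\psi|\le V$, and if the following conditions hold.

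\medskip
${\scr P}_1$. {\it $\Ex_0\psi=0$ and $\Ex_0V^2<\infty$.}

${\scr P}_2$. {\it There are $c_1>0$ and $C_1\ge1$ such that for all continuous $F$ and all $L\ge1$}
$$
\Ex_F\big[\psi\1_{\{V\le L\}}\big]+C_1L\,\Pb_F(V>L)+C_1/L\ \ge\ c_1\,d(F)^2 .
$$

Let ${\cal J}$ be the set of trajectories with at least $k$ events, and let $\nu=|{\cal J}|$. From each of them draw $k$ events at random without replacement, and call the resulting vector $T_j$. Put
$$
\Delta_n=\frac1{\sqrt\nu}\sum_{j\in{\cal J}}\psi(T_j)+\frac1\nu\sum_{j\in{\cal J}}V(T_j)^2 .
$$
Given ${\cal J}$, the coordinates of $T_j$ are i.i.d. with law $F_j$. Hence under ${\scr H}_0$ the law of $\Delta_n$ given $\nu$ involves no unknown parameter, and it tends to ${\cal N}(\Ex_0V^2,\Ex_0\psi^2)$ as $\nu\to\infty$. Let $c_\varepsilon(\nu)$ be its $(1-\varepsilon)$-quantile. The test
$$
\hat\Psi_n=\1_{\{\nu\ge1,\ \Delta_n>c_\varepsilon(\nu)\}}
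$$
belongs to ${\scr K}_\varepsilon$ for every $n$ and does not use $m$.

\begin{lemma}\label{L1}
If $(\psi,V)$ is admissible, then $\hat\Psi_n$ has power at least $1-\varepsilon$ on ${\scr H}_1\big(R(nm^k)^{-1/4}\big)$, for a constant $R$ which does not depend on $n$ or $m$.
\end{lemma}

{\bf Proof.} By ${\scr P}_1$ and Markov's inequality, $c_\varepsilon(\nu)\le C$. Condition on ${\cal J}\ne\emptyset$ and put
$$
K=2C_1+2,\qquad L=K\sqrt\nu,\qquad \xi=\psi\1_{\{V\le L\}}+C_1L\1_{\{V>L\}}.
$$
Then $\psi+V^2/(2\sqrt\nu)\ge\xi$ and $\xi^2\le C_1^2V^2$. Let $\theta=1/(2C_1K)$ and $x=\theta\xi/\sqrt\nu$. It follows that $|x|\le1/2$ and $\theta(\psi/\sqrt\nu+V^2/\nu)\ge x+x^2$. Since $e^{-x-x^2}\le1-x$ for $x\le1/2$, condition ${\scr P}_2$ gives
$$
\Ex\big[e^{-\theta\Delta_n}\,\big|\,{\cal J}\big]\le Ce^{-cS/\sqrt\nu},\qquad S=\sum_{j\in{\cal J}}d(F_j)^2 .
$$
So the conditional probability of acceptance is at most $Ce^{-cS/\sqrt\nu}$.

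We may assume $nm^k\ge R^4$, since otherwise the alternative is empty. We have $cm^k\le\Pb(j\in{\cal J})\le Cm^k$. Therefore $\Ex S\ge cR^2\sqrt{nm^k}\ge cR^4$, ${\rm Var}\,S\le\Ex S$ and $\Ex\nu\le Cnm^k$. Outside an event of probability $C/R$ we thus have $S\ge\Ex S/2$ and $\nu\le Rnm^k$, so that $S/\sqrt\nu\ge cR^{3/2}$. It remains to take $R$ large. \qed

The next two lemmas serve for the lower bounds. Let $|H|_*$ be the distance in $L_2[-1,1]$ from $H$ to the linear span of $1$, $\lambda_0(t)$ and $t\lambda_0(t)$.

\begin{lemma}\label{L2}
Let $H=F-\Lambda_0$ and $\sup|H|\le\delta$, with $\delta$ small. Then
$$
d(F)\ge c|H|_*-C\delta^{4/3}.
$$
If $H'(t)=\delta\, b(t)\sin(\xi t+\theta)$ for a fixed positive $C^1$ probability density $b$, then $|H|_*\ge c\delta/\xi$ for large $\xi$.
\end{lemma}

{\bf Proof.} In \eqref{dist} it is enough to consider the pairs $(\vartheta,a)$ for which the integral is at most $\delta^2$. Write $F-\Lambda_0(\vartheta,\cdot)$ as a function $B(u)$ of $u=\Lambda_0(\vartheta,t)$. Suppose that $B(u_0)=D>0$. By monotonicity of $F$ we have $B\ge2D/3$ on $[u_0,u_0+D/3]$, while $B\le D/3$ on $[1-D/3,1]$. Hence $D^3/108\le\delta^2$. Negative values are treated in the same way.

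It follows that $\sup|\Lambda_0-\Lambda_0(\vartheta,\cdot)|\le C\delta^{2/3}$. Evaluation at $t=\alpha$ and $t=\alpha+\beta$ gives $|\alpha|+|\beta-1|\le C\delta^{2/3}$. On $[-1,1]$ the density of $\Lambda_0(\vartheta,\cdot)$ is then bounded below, and
$$
\Lambda_0(\vartheta,t)=\Lambda_0(t)-\big(\alpha+(\beta-1)t\big)\lambda_0(t)+O(\delta^{4/3}).
$$
This proves the first claim.

For the second, integration by parts shows that on $[-1,1]$ the function $\xi H/\delta$ equals a constant minus $b(t)\cos(\xi t+\theta)+o(1)$. The function $b(t)\cos(\xi t+\theta)$ tends weakly to zero, and its norm stays bounded below. \qed

List the events of a trajectory in random order as $Y_1,\ldots,Y_N$. Put $Z=\big((Y_i-Y_1)/|Y_2-Y_1|\big)_{i\le N}$ if $N\ge2$, and $Z=0$ otherwise.

\begin{lemma}\label{L3}
Let $\Pi$ be a probability on finitely many continuous $F$ with $d(F)\ge\rho$. Let $P_1$ be the law of $(N,Z)$ when the mean function is $mF$ and $F$ is drawn from $\Pi$, and let $P_0$ be this law for $F=\Lambda_0$. There is $a_\varepsilon>0$ with the following property. If the $\chi^2$ divergence or the total variation distance of $P_1$ from $P_0$ is at most $a_\varepsilon/n$, then $\rho_n\ge\rho$. If in addition $\Pi$ is a point mass, then $\bar\rho_n\ge\rho$.
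\end{lemma}

{\bf Proof.} Under both hypotheses transform each trajectory by its own random map $t\mapsto\alpha+\beta t$. Here $\ln\beta$ is uniform on $[-T,T]$, and $\alpha$ is independent of it and uniform on $[-e^{2T},e^{2T}]$. For $N\ge2$ the transformed events are determined by $Z$ and the pair $(\alpha+\beta Y_1,\ \ln\beta+\ln|Y_2-Y_1|)$. Given the $Y_i$, the total variation distance between the law of this pair and the law of $(\alpha,\ln\beta)$ tends to zero as $T\to\infty$. The case $N\le1$ is simpler.

Hence the minimal power of any test exceeds its size by at most the total variation distance between $P_1^{\otimes n}$ and $P_0^{\otimes n}$. This distance is at most $\sqrt{e^{a_\varepsilon}-1}$ or $a_\varepsilon$ respectively, which is less than $1-2\varepsilon$ for small $a_\varepsilon$. \qed

The remaining two lemmas concern the Gaussian shape. Put
$$
l_1=\frac{2t-s}3,\qquad l_2=\frac{2s-t}3,\qquad l_3=\frac{2s+2t}3 .
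$$
These forms satisfy $\sum l_i=s+t$ and $\sum l_i^2=s^2+t^2$.

\begin{lemma}\label{L4}
Let $\lambda_0$ be the standard normal density. Let $F$ be continuous, with $F(0)=0.01$, $F(1)=0.99$ and characteristic function $\varphi$. Put
$$
r(s,t)=\varphi(s)\varphi(t)-\varphi(l_1)\varphi(l_2)\varphi(l_3),\qquad
\delta^2=\int_{-1}^1\int_\R\frac{|r(s,t)|^2}{1+s^2}\,\dd s\,\dd t .
$$
Then $d(F)\le C\delta$.
\end{lemma}

{\bf Proof.} We may assume that $\delta$ is small. Since $|\varphi(t)-1|\le|t|+0.04$, the principal logarithm $f=\ln\varphi$ is defined for $|t|\le0.06$, and there $|f|\le0.11$. Put
$$
{\cal E}f(s,t)=f(s)+f(t)-f(l_1)-f(l_2)-f(l_3).
$$
Then $|{\cal E}f|\le C|r|$ for $|s|,|t|\le0.04$.

Apply to ${\cal E}f$ the differences with steps $(h,0)$, $(h,h/2)$, $(h,2h)$ and $(h,-h)$. They remove the last four terms and leave $\Delta_h^4f(s)$. Let $b=0.01$ and $I=[-b,b]$. Averaging over $t\in I$, we obtain
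$$
\sup_{0<h\le b/2}\|\Delta_h^4f\|_{L_2[-b,\,b-4h]}\le C\delta .
$$
Whitney's inequality \cite[Chapter 6, \S4]{DL93} states that the distance in $L_2(I)$ from $f$ to the polynomials of degree at most 3 is bounded by a constant times this supremum. So $\|f-P\|_{L_2(I)}\le C\delta$ for such a polynomial $P$, and ${\cal E}P=O(\delta)$ in $L_2([-b/2,b/2]^2)$.

The operator ${\cal E}$ annihilates $t$ and $t^2$. It maps $1$ to $-1$ and $t^3$ to a nonzero cubic form. Hence the constant and cubic coefficients of $P$ are $O(\delta)$. Using also $f(-t)=\overline{f(t)}$, we may take $P(t)=i\alpha t-\sigma t^2/2$ with real and bounded $\alpha,\sigma$.

Two independent observations from $F$ differ by at least 1 with probability at least $2\cdot10^{-4}$. Therefore
$$
-2\int_I{\rm Re}\,f\,\dd t\ge\int_I(1-|\varphi|^2)\,\dd t\ge c,
$$
which gives $\sigma\ge c$. Thus $\varphi_0=e^P$ is the characteristic function of a normal law $F_0$ with variance in $[c,C]$, and $u=\varphi-\varphi_0$ satisfies $\|u\|_{L_2(I)}\le C\delta$.

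We now extend this bound to the whole line. Write $\|u\|_w^2=\int|u|^2(1+s^2)^{-1}\dd s$. Fix $t\in[0,b/4]$ such that $|u(t)|+\|r(\cdot,t)\|_w\le C\delta$. Since $\varphi_0(s)\varphi_0(t)=\prod_i\varphi_0(l_i)$ and $|\varphi(t)|\ge0.9$, for all $s$ we have
\begin{equation}\label{rec}
0.9\,|u(s)|\le|r(s,t)|+|u(t)|+|u(l_1)|+|\varphi_0(l_1)|\big(|u(l_2)|+|u(l_3)|\big).
\end{equation}
If $A\ge b$ and $|s|\le5A/4$, then all $|l_i|\le A$. By iteration, $\|u\|_{L_2[-A,A]}\le C_A\delta$ for every $A$.

Choose a large absolute constant $A$. On $\{|s|>A\}$ the term $|u(l_1)|$ has weighted norm at most $0.6\|u\|_w$, by a change of variable and because $3^{-1/2}<0.6$. The last term of \eqref{rec} has weighted norm at most $0.1\|u\|_w$ there, because $\varphi_0(l_1)$ is small. Hence $\|u\|_w\le C\delta+\frac79\|u\|_w$. As $\|u\|_w<\infty$, we get $\|u\|_w\le C\delta$.

Finally, the functions $G$ in \eqref{dual} satisfy $\int(G^2+G'^2)\,\dd t\le C$. Parseval's identity gives $d(F)\le C\|u\|_w$. \qed

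Fix $D\ge5$, and let $A(t)=a_0+a_1t+\cdots+a_Dt^D$ be a real polynomial. In terms of the power sums $s_i=t_1^i+\cdots+t_5^i$ there is a unique expansion
\begin{equation}\label{exp}
A(t_1)\cdots A(t_5)=\sum_{i,j,\gamma}c_{ij\gamma}(A)\,s_1^i\,s_2^j\,s^\gamma,\qquad s^\gamma=s_3^{\gamma_3}s_4^{\gamma_4}s_5^{\gamma_5}.
\end{equation}
Put $|\gamma|=3\gamma_3+4\gamma_4+5\gamma_5$ and $I(A)=\big(c_{00\gamma}(A)\big)_{0<|\gamma|\le D}$.

\begin{lemma}\label{L5}
There is a finite set ${\cal A}$ of polynomials with $a_0=1$, $a_1=a_2=0$ and $a_3\ne0$ such that the origin is interior to the convex hull of $\{I(A):A\in{\cal A}\}$.
\end{lemma}

{\bf Proof.} Call a form in $a_0,\ldots,a_D$ {\it invariant} if it does not change when $A$ is multiplied by $e^{\alpha t+\beta t^2}$ modulo $t^{D+1}$, for all real $\alpha,\beta$. Up to degree $D$, this operation multiplies \eqref{exp} by $e^{\alpha s_1+\beta s_2}$. So the coordinates of $I$ are invariant forms of degree five.

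First, every invariant quadratic form $Q$ is a multiple of $a_0^2$. Indeed, $Q(A)-Q(1)a_0^2$ is a linear functional of $A(t_1)A(t_2)$ which vanishes for $A=e^{\alpha t+\beta t^2}$. It therefore annihilates all products $(t_1+t_2)^i(t_1^2+t_2^2)^j$, and these span the symmetric polynomials in two variables.

Next, every invariant quartic form $Q\ge0$ is a multiple of $a_0^4$. Suppose that $a_b$, $b\ge1$, is the last variable on which $Q$ depends. The operation above is linear and fixes $t^b$ modulo $t^{b+1}$, so the derivatives of $Q$ in $a_b$ are invariant. In particular, $\partial_b^2Q$ is a multiple of $a_0^2$. On the hyperplane $a_0=0$ the nonnegative form $Q$ is thus affine in $a_b$, and so $\partial_bQ=0$ there. Hence $\partial_bQ/a_0$ is an invariant quadratic form, and $\partial_bQ$ is a multiple of $a_0^3$. Now $Q$ is affine in $a_b$ everywhere. Being nonnegative, it does not depend on $a_b$, which is a contradiction.

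Suppose that the origin is not interior to the convex hull of $\{I(A):a_0=1\}$. Then some nontrivial combination $P=\sum_\gamma\mu_\gamma c_{00\gamma}$ is nonnegative for $a_0=1$, and hence for $a_0\ge0$. Its degree is odd, so it vanishes for $a_0=0$. Thus $P=a_0Q$ with an invariant quartic form $Q\ge0$, and $P$ is constant for $a_0=1$. But for $A=\exp(y_3t^3+y_4t^4+y_5t^5)$ modulo $t^{D+1}$ we have $P=\sum\mu_\gamma y^\gamma/\gamma!$, which is not constant.

So the origin is interior to this convex hull, and hence to the convex hull of finitely many vectors $I(A)$. By invariance we may assume $a_1=a_2=0$, and a small perturbation makes $a_3\ne0$. \qed

\section{Main results}

We use the following assumption on the null shape.

\medskip
{\it Condition} ${\scr R}$. {\it There are polynomials $p$ and $q$, with $q>0$ on $\R$, such that $\lambda_0'/\lambda_0=p/q$.}
\medskip

It holds for the Gaussian, Cauchy (Lorentz), Student and Pearson IV densities, and for all densities $e^{-P}$ with a polynomial $P$. It also holds for the densities $P(t)e^{-t^2/2}$ with a positive polynomial $P$, which are dense in $L_1$ among all probability densities.

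\begin{theorem}\label{T1}
Let condition ${\scr R}$ hold and let $m$ be fixed. Then for all large $n$
$$
c\,n^{-1/4}\le\rho_n\le C\,n^{-1/4},\qquad \frac{c\,n^{-1/4}}{\ln n}\le\bar\rho_n\le C\,n^{-1/4}.
$$
The upper bounds are attained by a parameter free test $\hat\Psi_n$.
\end{theorem}

{\bf Proof.} In step {\bf A} we construct a pair $(\psi,V)$. In steps {\bf B} and {\bf C} we check ${\scr P}_1$ and ${\scr P}_2$, so that Lemma \ref{L1} gives the upper bounds. Step {\bf D} contains the lower bounds.

Put $\br t=\sqrt{1+t^2}$, $\kappa=\deg q$ and $\ell=\deg p-\kappa+1$. Since $\lambda_0$ is integrable, there are two cases. Either $\ell=0$ and $\lambda_0(t)\asymp\br t^{-\gamma}$ with $\gamma>1$, or $\ell\ge2$ is even and $\ln\lambda_0(t)\sim-c|t|^\ell$. In both cases $J=\kappa+\ell\ge2$ and
\begin{equation}\label{mills}
\min(\Lambda_0,1-\Lambda_0)(t)\le C\br t\lambda_0(t)\le C\br t^{-c}.
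\end{equation}
Moreover, $\Omega(t)=\br t^{3\ell}\br{\arsinh t}$ has finite moments of all orders under $\lambda_0$.

\medskip
{\bf A.} To a block of $4h$ events with order statistics $x_{(i)}$ we attach the increasing affine map
$$
z(x)=b_1\frac{x-x_{(h)}}{x_{(3h)}-x_{(h)}}+b_2 .
$$
The integer $h$ is chosen in step {\bf B}. The constants $b_1>0$ and $b_2$ are such that $\Ex_0z(x)=x$ for all $x$. For two increasing affine maps with $z'(z^{-1}(y))=Ay+B$, put $W(z,z')=A+A^{-1}+|B|$.

Let $p_1=p+q'$, so that $\deg p_1\le J-1$. For $z(x)=Ax+B$ define the Stein operator
$$
{\cal S}_zw(x)=q(z(x))\,w'(x)+A\,p_1(z(x))\,w(x).
$$
Take $J$ blocks, with maps $z_i$ and slopes $A_i$. Replace each monomial $z^i$ of $q(z)$ by $z_1\cdots z_i$, and each monomial $Az^i$ of $Ap_1(z)$ by $A_Jz_1\cdots z_i$. Call the resulting operator $\hat{\cal S}$. Whenever the $z_i$ are independent with a common mean $\bar z$, we have
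\begin{equation}\label{unb}
\Ex\,\hat{\cal S}w={\cal S}_{\bar z}w .
\end{equation}
This exact identity takes the place of consistent estimation of the shift and the scale.

Take one more block, with map $z_0$ and slope $A_0$. Let $\HH$ be the Sobolev space with the norm $\|v\|^2=\int(v^2+v'^2+v''^2)$. For $v\in\HH$ put
$$
w_v(x)=A_0^{-1}\chi(y)\,v(\arsinh y),\quad y=z_0(x),\quad \chi(y)=\br y^{2\ell+1-\kappa}\br{\arsinh y}.
$$
For a further event $x$, the functional $v\mapsto\hat{\cal S}w_v(x)$ is represented by an element $\zeta\in\HH$. It depends on the data only through the values $z_i(x)$ and the ratio $A_J/A_0$, so it is invariant. Since $|z_i(x)|\le W(z_0,z_i)\br y$ and $|v|+|v'|\le C\|v\|$,
\begin{equation}\label{zeta}
\|\zeta\|\le C\max_iW(z_0,z_i)^J\,\Omega(z_0(x)).
\end{equation}
Construct $\zeta'$ in the same way from the same $z_0$, new blocks $z_1',\ldots,z_J'$ and a new event $x'$. Altogether we use $k=4h(2J+1)+2$ events. With $W_0=\Ex_0W(z_1,z_2)$, put $\psi=\psi_1+\psi_2$, where
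$$
\psi_1=(\zeta,\zeta')_\HH,\qquad \psi_2=\big(W(z_1,z_2)-W_0\big)\big(W(z_1',z_2')-W_0\big).
$$

For any increasing affine map $z$, let $U(z)$ be the maximum of $\Omega(z(x))$, $\Omega(z(x'))$ and the values $W(z,\cdot)$ at the $2J+1$ blocks. Composition of affine maps shows that $W\le4U(z)^3$ for any two blocks, and that $\Omega(z_0(x))$ and $\Omega(z_0(x'))$ are at most $CU(z)^{3\ell+2}$. Hence, by \eqref{zeta},
\begin{equation}\label{frame}
|\psi_1|+|\psi_2|\le C_0\,U(z)^K\quad\text{for every }z .
\end{equation}
Here $C_0\ge1$, and $K\ge2$ depends only on $\kappa$ and $\ell$. We put $V=C_0U(z_0)^K$.

\medskip
{\bf B.} Under $\Lambda_0$, the probability that $|x_{(h)}|+|x_{(3h)}|>y$ is $O(y^{-ch})$ by \eqref{mills}. The probability that $x_{(3h)}-x_{(h)}<1/y$ is $O(y^{-2h})$, because $\lambda_0$ is bounded. So for large $h$ the variable $W({\rm id},z_0)$ has any prescribed number of moments, and we fix $h$ such that $\Ex_0V^2<\infty$.

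Clearly $\Ex_0\psi_2=0$. By \eqref{unb}, for every $v\in\HH$,
$$
\Ex_0\big[(\zeta,v)_\HH\,\big|\,z_0\big]=\int({\cal S}_{\rm id}w_v)\,\lambda_0\,\dd x=\int(q\,w_v\lambda_0)'\,\dd x=0,
$$
because $\br x^{2\ell+1}\br{\arsinh x}\lambda_0(x)\to0$ at infinity. Given $z_0$, the elements $\zeta$ and $\zeta'$ are independent. Hence $\Ex_0\psi_1=0$.

\medskip
{\bf C.} Fix $F$ and $L\ge1$. Define $Q$ by $C_0Q^K=L$, and put
$$
\omega=\Pb_F(V>L)=\Pb_F(U(z_0)>Q),\qquad \bar W=\Ex_F\big[W(z_1,z_2)\wedge Q\big].
$$
The map $z_0$ is independent of $z_1$ and $x$. By Markov's inequality there is a nonrandom map $z$ such that
\begin{equation}\label{good}
\begin{gathered}
\Pb_F(W(z,z_1)>Q)+\Pb_F(\Omega(z(x))>Q)\le6\omega,\\
\Ex_F\big[W(z,z_1)\wedge Q\big]\le3\bar W .
\end{gathered}
\end{equation}
By invariance we may assume $z={\rm id}$. Put
$$
\psi_L=\psi_1\1_{\{U({\rm id})\le Q\}}+\big(W(z_1,z_2)\wedge Q-W_0\big)\big(W(z_1',z_2')\wedge Q-W_0\big).
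$$
Then $|\psi_L|\le CL$ by \eqref{frame}. Also $\Pb_F(\psi_L\ne\psi)\le C\omega$, by \eqref{good} and because $\Pb_F(W(z_1,z_2)>Q)\le\omega$. Therefore
$$
\Ex_F\big[\psi\1_{\{V\le L\}}\big]\ge\Ex_F\psi_L-CL\omega ,
$$
and it suffices to prove that
\begin{equation}\label{goal}
\Ex_F\psi_L\ge c\,d(F)^2-C\omega .
\end{equation}

Let $\pi_1=\Pb_F(W({\rm id},z_1)\le Q)$, and let $\bar z(x)=\bar Ax+\bar B$ be the mean of $z_1$ conditional on this event. Let $\bar\zeta\in\HH$, which depends on $z_0$, represent the functional $v\mapsto\int_{\{\Omega\le Q\}}{\cal S}_{\bar z}w_v\,\dd F$. By \eqref{unb},
$$
\Ex_F\psi_L=\pi_1^{2J}\,\Ex_F\Big[\|\bar\zeta\|^2\1_{\{W({\rm id},z_0)\le Q\}}\Big]+(\bar W-W_0)^2,
$$
where the first term is zero if $\pi_1=0$. Both terms are nonnegative and $d(F)\le1$. So \eqref{goal} holds if $\omega>1/24$ or $\bar W>W_0+1$.

In the remaining case $\pi_1\ge3/4$. The function $W({\rm id},\cdot)$ is convex in $(A,B)$, so \eqref{good} gives $W({\rm id},\bar z)\le4(W_0+1)$. It also shows that the event
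$$
W({\rm id},z_0)\le\min\{Q,\,12(W_0+1)\}
$$
has probability at least $1/2$. On this event $z_0$ and $\bar z$ lie in a fixed compact set of increasing affine maps. We bound $\|\bar\zeta\|$ from below there.

Take $g$ and $G$ as in \eqref{dual} with $F_0=\Lambda_0$, and put
$$
G_0=G-\int G\,\dd\Lambda_0,\qquad u(t)=\frac1{\lambda_0(t)}\int_{-\infty}^tG_0\,\dd\Lambda_0 .
$$
Then $|G_0|\le2$ and $u'=G_0-(p/q)u$. This equation and \eqref{mills} give
$$
|u|\le C\br t,\qquad|u'|\le C\br t^\ell,\qquad|u''|\le|g|\lambda_0+C\br t^{2\ell-1}.
$$
The function $w(x)=\bar A^{-1}(u/q)(\bar z(x))$ solves ${\cal S}_{\bar z}w=G_0\circ\bar z$. It equals $w_v$ for
$$
v(s)=\frac{A_0\,u(t)}{\bar A\,q(t)\chi(y)},\qquad y=\sinh s,\quad t=\bar z(z_0^{-1}(y)).
$$
Here $\br y\asymp\br t$ and $\dd/\dd s=\br y\,\dd/\dd y$. The factor $1/(q(t)\chi(y))$ and its first two derivatives in $s$ are $O(\br t^{-2\ell-1}\br s^{-1})$. Consequently
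$$
|v|+|v'|+|v''|\le C\br s^{-1}+C\br t\,|g(t)|\,\lambda_0(t).
$$
Since $\dd s\asymp\dd t/\br t$ and $\br t\lambda_0(t)$ is bounded, we get $\|v\|\le C$. Hence
$$
C\|\bar\zeta\|\ge\Big|\int G_0\circ\bar z\,\dd F\Big|-12\omega .
$$
Taking the supremum over $g$ and using \eqref{dual}, we obtain $C\|\bar\zeta\|\ge d(F)-12\omega$. This proves \eqref{goal}, and with it ${\scr P}_2$.

\medskip
{\bf D.} Choose a bounded $g$ with $\int g\,\dd\Lambda_0=0$ such that $H(t)=\int_{-\infty}^tg\,\dd\Lambda_0$ satisfies $|H|_*>0$. Let $\Pi$ give weight $1/2$ to each of the densities $\lambda_0(1\pm\delta g)$. By Lemma \ref{L2}, both have $d\ge c\delta$ for small $\delta$. The $\chi^2$ divergence for the whole trajectory equals
$$
\cosh\Big(m\delta^2\int g^2\,\dd\Lambda_0\Big)-1\le C\delta^4,
$$
and passing to $(N,Z)$ does not increase it. Lemma \ref{L3} with $\delta=cn^{-1/4}$ gives the lower bound for $\rho_n$.

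For $\bar\rho_n$ take the single density $\lambda_0(1+\delta g)$, where $g(t)=\sin(\xi t+\theta)$ and $\theta$ is such that $\int g\,\dd\Lambda_0=0$. Shift the trajectory by an independent variable $\alpha$ with density $\lambda_0$. This does not change $(N,Z)$. Given $N=r$, the likelihood ratio of the shifted events $t_i=Y_i+\alpha$ is
$$
\Ex_0\Big[\prod_{i=1}^r(1+\delta g(Y_i))\,\Big|\,t_1,\ldots,t_r\Big].
$$
By orthogonality, the sum of the terms of order at least two in $\delta$ has second moment at most $2^r\delta^4$. The linear term is bounded by $\delta r\,|\Ex_0[e^{i\xi\alpha}\,|\,t_1,\ldots,t_r]|$.

Choose $\tau>0$ such that $q$ has no zeros in the strip $|{\rm Im}\,t|\le\tau$. The function $\lambda_0$ extends analytically to this strip, and
$$
\Gamma(t)=\sup_{|y|\le\tau}\frac{|\lambda_0(t+iy)|}{\lambda_0(t)}\le\exp\big(C\br t^{\ell-1}\big).
$$
Thus $\Gamma\lambda_0\to0$ at infinity and $B=\int\Gamma^2\,\dd\Lambda_0<\infty$. The posterior density of $\alpha$ is proportional to $\lambda_0(\alpha)\prod_i\lambda_0(t_i-\alpha)$. Moving the contour to ${\rm Im}\,\alpha=\tau$, we obtain
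$$
\big|\Ex_0[e^{i\xi\alpha}\,|\,t_1,\ldots,t_r]\big|\le e^{-\tau\xi}\,\Ex_0\Big[\Gamma(\alpha)\prod_{i=1}^r\Gamma(Y_i)\,\Big|\,t_1,\ldots,t_r\Big].
$$
So the linear term has second moment at most $\delta^2r^2B^{r+1}e^{-2\tau\xi}$. Averaging over $N$ gives $\chi^2\le C(\delta^4+\delta^2e^{-2\tau\xi})$. Take $\delta=cn^{-1/4}$ and $\xi=\tau^{-1}\ln n$. Lemmas \ref{L2} and \ref{L3} then give $\bar\rho_n\ge cn^{-1/4}/\ln n$. \qed

This test needs many events from one trajectory, which is costly when $m$ is small. For the Gaussian shape we can find the exact cost. Split six events into two triples with means $\bar x=(x_1+x_2+x_3)/3$ and $\bar x'=(x_4+x_5+x_6)/3$, and introduce four points of the plane:
\begin{align*}
u&=(x_1,x_2),& u^*&=(2\bar x-x_1,\ 2\bar x-x_2),\\
v&=(x_4,x_5),& v^*&=(2\bar x'-x_4,\ 2\bar x'-x_5).
\end{align*}
Put
\begin{equation}\label{six}
\psi=\ln\frac{|u-v^*|\,|u^*-v|}{|u-v|\,|u^*-v^*|},\qquad V=1+2\ln\frac{\max{\cal D}}{\min{\cal D}},
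\end{equation}
where ${\cal D}$ consists of the four distances in $\psi$ and the fifteen distances $|x_i-x_j|$. For continuous $F$ they are all positive almost surely.

\begin{theorem}\label{T2}
Let $\lambda_0$ be the standard normal density. For every $\eta>0$ there is $c_\eta>0$ such that for all $n\ge1$ and $0<m\le M$
$$
c_\eta\min\big\{(nm^6)^{-1/4},\ n^{-\eta}\big\}\le\rho_n\le C\,(nm^6)^{-1/4}.
$$
The constant $C$ depends only on $\varepsilon$ and $M$. The upper bound is attained by the test $\hat\Psi_n$ built from \eqref{six}.
\end{theorem}

In particular, let $m=n^{-a}$. Then $\rho_n\asymp n^{-(1-6a)/4}$ for $0\le a<1/6$, and no polynomial rate is possible for $a\ge1/6$.

\medskip
{\bf Proof.} In step {\bf A} we show that \eqref{six} is admissible. In step {\bf B} we construct a mixture which five events hardly distinguish from the normal law. Step {\bf C} gives the lower bound.

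\medskip
{\bf A.} The reflection of a triple about its mean is an orthogonal map. So under $\Lambda_0$ the four distances in $\psi$ have the same law, and $\Ex_0\psi=0$. The logarithm of the norm of a nonzero Gaussian vector has all moments, so $\Ex_0V^2<\infty$.

To check ${\scr P}_2$, normalize $F$ as in Lemma \ref{L4} and put $\omega=\Pb_F(V>L)$. For $z\in\R^2$ let
$$
K(z)=\frac12\ln\frac{|z|^2+e^{4L}}{|z|^2+e^{-4L}},
$$
and let
$$
\psi_L=K(u-v)+K(u^*-v^*)-K(u-v^*)-K(u^*-v).
$$
Then $|\psi_L|\le8L$. If $V\le L$ and $\big|\ln|x_1-x_2|\big|\le L/2$, then ${\cal D}\subset[e^{-L},e^L]$ and $|\psi-\psi_L|\le4e^{-2L}$.

The events $\{|x_3-x_4|\le1\}$ and $\{|x_3-x_4|\ge1\}$ have probability at least $2\cdot10^{-4}$ and are independent of $(x_1,x_2)$. The first of them together with $|x_1-x_2|>e^{L/2}$ implies $V>L$. So does the second together with $|x_1-x_2|<e^{-L/2}$. Hence $\Pb_F(|\ln|x_1-x_2||>L/2)\le C\omega$, and
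\begin{equation}\label{tr}
\Ex_F\big[\psi\1_{\{V\le L\}}\big]\ge\Ex_F\psi_L-CL\omega-4e^{-2L}.
\end{equation}

By Frullani's formula, $K$ is the Fourier transform of the positive integrable function
$$
\hat K(s,t)=\frac1{8\pi}\int_0^\infty e^{-(s^2+t^2)/(4y)}\Big(\exp(-e^{-4L}y)-\exp(-e^{4L}y)\Big)\frac{\dd y}{y^2}.
$$
Restrict the integral to $1\le y/(1+s^2+t^2)\le2$. This shows that $\hat K(s,t)\ge c/(1+s^2)$ for $|t|\le1$ and $|s|\le e^L$.

The characteristic functions of $u$ and $u^*$ are $\varphi(s)\varphi(t)$ and $\prod_i\varphi(l_i)$. In the notation of Lemma \ref{L4}, and since $|r|\le2$, we get
$$
\Ex_F\psi_L=\iint|r|^2\hat K\,\dd s\,\dd t\ge c\delta^2-Ce^{-L}\ge c\,d(F)^2-Ce^{-L}.
$$
Together with \eqref{tr} this is ${\scr P}_2$. Lemma \ref{L1} with $k=6$ gives the upper bound.

\medskip
{\bf B.} Fix $D\ge5$. From now on the constants may depend on $D$. For a polynomial $Q(t_1,\ldots,t_5)$ consider the signed measure on $\R^5$ with Laplace transform $Q\,e^{s_2/2}$. Its density is a polynomial times the standard normal density. Let ${\cal L}Q$ be the density of its image under $Z$ with respect to the null law of $Z$. This function is a conditional expectation of a polynomial, so it is square integrable.

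Shifts and dilations of the measure do not change its image. They turn the Laplace transform into $Q(\beta t_1,\ldots,\beta t_5)\,e^{\alpha s_1+\beta^2s_2/2}$. The corresponding densities are differentiable in $(\alpha,\beta)$ in the $L_1$ sense. Differentiating at $(0,1)$, we obtain for homogeneous $Q$
$$
{\cal L}(s_1Q)=0,\qquad{\cal L}(s_2Q)=-(\deg Q)\,{\cal L}Q .
$$
Apply these relations to \eqref{exp}, with $A$ in the set ${\cal A}$ of Lemma \ref{L5}. The result is a finite sum
\begin{equation}\label{five}
{\cal L}\big(A(\delta t_1)\cdots A(\delta t_5)\big)=1+\sum_{\gamma\ne0}\delta^{|\gamma|}I_\gamma(A,\delta)\,{\cal L}s^\gamma,
\end{equation}
where $I_\gamma(A,\delta)$ is a linear combination of the terms $\delta^{2j}c_{0j\gamma}(A)$, and $I_\gamma(A,0)=c_{00\gamma}(A)$. By Lemma \ref{L5}, for all small $\delta$ there are weights $\pi_A\ge0$ with sum 1 such that
\begin{equation}\label{match}
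\sum_{A\in{\cal A}}\pi_A\,I_\gamma(A,\delta)=0,\qquad0<|\gamma|\le D .
\end{equation}

The function $A(\delta t)e^{t^2/2}$ is the Laplace transform of $\lambda_0(1+g_A)$, where $g_A=\sum_{i=3}^Da_i\delta^i{\rm He}_i$ and ${\rm He}_i$ are the Hermite polynomials. To obtain a probability density, put
$$
\tilde g_A=g_A\1_{\{|g_A|\le1/2\}}-\int g_A\1_{\{|g_A|\le1/2\}}\,\dd\Lambda_0 .
$$
All moments of $g_A/\delta^3$ are bounded, so $\|g_A-\tilde g_A\|=O(\delta^{D+1})$ in $L_2(\Lambda_0)$. Let $F_A$ have the density $\lambda_0(1+\tilde g_A)$, and let $\Pi$ give it the weight $\pi_A$. Uniformly in $t$,
$$
F_A(t)-\Lambda_0(t)=-a_3\delta^3(t^2-1)\lambda_0(t)+O(\delta^4).
$$
Since $a_3\ne0$, Lemma \ref{L2} gives $d(F_A)\ge c\delta^3$ for all $A\in{\cal A}$.

\medskip
{\bf C.} Let $\chi^2_r$ be the divergence between the two laws of $Z$ given $N=r$. By \eqref{five}, \eqref{match} and the bound on $g_A-\tilde g_A$, we have $\chi^2_5\le C\delta^{2D+2}$. The same bound holds for $r<5$, because the statistic $Z$ of the first $r$ events is a function of the statistic $Z$ of five events.

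Now let $r\ge6$. The terms of degree at most five in \eqref{exp} are $1+a_3s_3+a_4s_4+a_5s_5$. Therefore \eqref{match} implies $\sum_A\pi_Aa_i\delta^i=O(\delta^6)$ for $i=3,4,5$, and so $\|\sum_A\pi_A\tilde g_A\|=O(\delta^6)$. Also $\|\tilde g_A\|=O(\delta^3)$. Bounding $\chi^2_r$ by the divergence for the whole sample, we get
$$
\chi^2_r\le\sum_{i=1}^r\binom ri\Big\|\sum_A\pi_A\,\tilde g_A^{\otimes i}\Big\|^2\le C\,2^r\delta^{12}.
$$
Averaging over the Poisson law of $N$ gives
$$
\chi^2(P_1,P_0)\le C\big(\delta^{2D+2}+m^6\delta^{12}\big).
$$
Choose $D$ with $3/(2D+2)\le\eta$, and put $\delta^3=c\min\{(nm^6)^{-1/4},n^{-\eta}\}$ with a small $c$. Lemma \ref{L3} completes the proof. \qed

The same proof applies when the number of events is not random. In Lemma \ref{L1} we then have $\nu=n$, and in step {\bf C} only one value of $r$ occurs.

\begin{corollary}\label{C1}
Suppose that we observe $n$ independent samples of a fixed size $r$, the $j$-th being i.i.d. with a continuous distribution function $F_j$. We test that every $F_j$ is normal, with its own mean and variance, against $n^{-1}\sum_jd(F_j)^2\ge\rho^2$. If $r\ge6$, then $\rho_n\asymp n^{-1/4}$. If $r\le5$, then $n^\eta\rho_n\to\infty$ for every $\eta>0$.
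\end{corollary}

Finally, we show that smoothness cannot take the place of condition ${\scr R}$.

\begin{theorem}\label{T3}
There is a strictly positive real analytic density $\lambda_0$ such that $\limsup_{n\to\infty}n^\eta\bar\rho_n=\infty$ for every fixed $m$ and every $\eta>0$.
\end{theorem}

{\bf Proof.} Let $b$ be a positive density whose characteristic function vanishes outside $[-1,1]$. For example, take $b(t)$ proportional to $f(t)+f(t-1)$ with $f(t)=t^{-4}\sin^4(t/4)$. Let $K_1=2$, and choose increasing integers $K_l$ such that $k_l=K_l/(K_{l-1}+1)$ satisfies $\ln k_l\ge3l(K_{l-1}+1)$. Put
$$
\lambda_0(t)=b(t)\Big(1+\sum_{i\ge1}e^{-K_i}\cos K_it\Big).
$$
This is a positive probability density, analytic for $|{\rm Im}\,t|<1$. Let $F_l$ be the law obtained by changing the sign of the $l$-th term. By Lemma \ref{L2}, $d(F_l)\ge ce^{-K_l}/K_l$ for large $l$.

Delete the terms with $i>l$ from both densities. This changes the law of a trajectory by $O(e^{-K_{l+1}})$ in total variation. Each of the two characteristic functions is now a sum of terms supported within distance 1 of the points $0,\pm K_1,\ldots,\pm K_l$.

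Given $N=r$, the law of $Z$ is determined by the product $\varphi(t_1)\cdots\varphi(t_r)$ on the hyperplane $\sum t_i=0$. If $r<k_l$, every nonzero term of this product uses the points $K_l$ and $-K_l$ equally often. So the change of sign has no effect. Therefore, for large $l$, the total variation distance between $P_1$ and $P_0$ is at most
$$
\Pb(N\ge k_l)+Ce^{-K_{l+1}}\le(em/k_l)^{k_l}+Ce^{-K_{l+1}}\le Ce^{-2lK_l}.
$$
Lemma \ref{L3} with $n=\lceil e^{lK_l}\rceil$ gives $\bar\rho_n\ge n^{-2/l}$ for all large $l$. \qed

Some questions remain open. For a common shape, Theorem \ref{T1} leaves a gap of a factor $\ln n$. The lower bounds of Theorem \ref{T2} and Corollary \ref{C1} use different shapes in different trajectories, so they do not decide what four or five events can achieve against a common shape. We also do not know which exponent replaces six for the other densities satisfying ${\scr R}$.

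\end{document}
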